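\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[parfill]{parskip}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pind}{p_{\perp}}

\title{\textbf{Nuisance-Randomization in Complete Families without Mixing:\\ A Tight Iterated-Logarithm Gap to Minimax KL Regret}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
When the relationship between a label and a nuisance can change, a standard remedy is to predict as if the two were independent. Puli et al.\ measure the resulting predictor by its KL regret, the expected divergence from the true test conditional, and state conditions under which it is minimax. We show that this statement fails even for binary variables. We then determine how much of it can be recovered in the basic setting for spurious correlations, where the covariates are one noisy function of the label and a separate noisy function of the nuisance, and each label can receive any nuisance distribution from a common set. With $m$ labels, the nuisance-randomized conditional is within a factor $\log^* m+O(1)$ of the minimax regret, where $\log^*$ is the iterated logarithm. The bound holds for nuisances of any dimension. It is tight, including the leading constant: we construct such families in which every uncorrelating representation and every risk-invariant predictor loses a factor $(1-o(1))\log^* m$. For regret in classification error, the best factor in the same setting is exactly $m$.
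\end{abstract}

\section{Introduction}

A feature is spurious when its relationship with the label cannot be trusted to persist at test time. In classifying species from photographs, the animal is a stable source of evidence. The scenery reflects a nuisance, the habitat, whose association with the species varies by region. A model that ignores the scenery has the same risk in every region. It also gives up whatever the scenery would have revealed. This loss is the model's \emph{regret}.

Puli, Zhang, Oermann and Ranganath~\cite{puli} formalize such problems as nuisance-varying families and define performance as negative KL regret. Their method, Nuisance-Randomized Distillation (NuRD), makes the nuisance independent of the label and then searches a set of \emph{uncorrelating} representations. Their main theorem gives optimality within this set. Their Proposition~1 goes further and asserts minimax regret against the conditionals of all members of the family.

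We ask how far such a guarantee can go in the case that motivates nuisance-randomization, where no covariate mixes the label with the nuisance. We take the family to be complete, meaning that any species may be given any of the allowed habitat distributions. In this case ignoring the scenery is exactly minimax for risk. One might expect the same for regret, at least up to a constant factor, because a model that bets on one species-habitat relationship can be punished by shuffling the habitats. We show that no constant factor suffices, and that the right factor is the iterated logarithm of the number of labels.

In section~\ref{sec:setup}, we define the setting and give a binary counterexample to the minimax proposition. In section~\ref{sec:price}, we state matching bounds for complete families without mixing and describe the family behind the lower bound. We also show that the slow growth depends on the loss: for classification error the factor is the number of labels. Section~\ref{sec:related} compares these results with earlier work, and the appendix contains the proofs.

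\section{Nuisance-Randomization and Worst-Case Regret}\label{sec:setup}

Let $y$ be a label with $m\ge2$ values, $z$ a nuisance, and $x$ the covariates. Following~\cite{puli}, a nuisance-varying family $\cF$ has members
\[
p_D(y,z,x)=p(y)\,p_D(z\mid y)\,p(x\mid y,z),
\]
which differ only in $p_D(z\mid y)$. The regret of a predictor $q(y\mid x)$ on a member, its worst-case regret, and the minimax regret are
\[
\Reg_D(q)=\E_{p_D(x)}\KL\big[p_D(y\mid x)\,\|\,q(y\mid x)\big],\qquad
W(q)=\sup_{p_D\in\cF}\Reg_D(q),\qquad V=\inf_q W(q).
\]
A nuisance-randomized distribution $\pind$ has the same form, with $z$ independent of $y$. A representation $r(x)$ is uncorrelating if $y$ and $z$ are independent given $r(x)$ under $\pind$.

\begin{defn}
A family is \textbf{unmixed} if $x=(s,n)$ and $p(x\mid y,z)=p(s\mid y)\,p(n\mid z)$.
\end{defn}

\begin{defn}
A family is \textbf{complete} if there is a set $\cD$ of nuisance distributions such that its members are exactly the $p_D$ with $p_D(\cdot\mid y)\in\cD$ for every $y$.
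\end{defn}

In the species example, $s$ is the animal and $n$ is the scenery. The variables $s,n,z$ may take values in any measurable spaces. The largest family allowed in~\cite{puli}, where $\cD$ contains all positive bounded densities, is complete. All our examples are finite and use this $\cD$.

In an unmixed family, $(y,s)$ is independent of $(z,n)$ under every $\pind$. So $x$ is uncorrelating, and the nuisance-randomized conditional is
\[
\pi(y\mid x):=\pind(y\mid x)=p(y\mid s).
\]
Lower bounds for $\pi$ extend to two classes of predictors. First, Theorem~1 of~\cite{puli} says that if an uncorrelating $r^*$ satisfies $y\perp r(x)\mid z,r^*(x)$ under $\pind$ for all uncorrelating $r$, then $\pind(y\mid r^*(x))$ has no more regret than any such $\pind(y\mid r(x))$, on every member. This applies to $r^*(x)=x$. Second, a complete family contains a nuisance-randomized member, and $\pi$ is Bayes optimal there. Since $\pi$ is \emph{risk-invariant}, meaning that its risk is the same on every member, no risk-invariant predictor beats it on any member. The same argument shows that $\pi$ minimizes worst-case risk.

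\paragraph{Exact minimax regret fails.}
Proposition~1 of~\cite{puli} has three hypotheses: $\pind\in\cF$; $x$ is uncorrelating; and the conditional of each member with dependent $y$ and $z$ is strictly worse than $p(y)$ on some member. It concludes that $\pind(y\mid x)$ minimizes $W$ among the conditionals of members.

\begin{prop}\label{prop:counter}
There is a complete unmixed family with binary $y,z,x$ that satisfies all three hypotheses and has a member whose conditional $q$ satisfies $W(\pi)>1.2\,W(q)$.
\end{prop}

The proof is in appendix~\ref{app:counter}. The argument in~\cite{puli} finds one member on which the competitor is worse than $p(y)$ while $\pi$ is not. This does order the worst-case \emph{risks}, because $p(y)$ has the same risk on all members. It does not order the worst-case regrets, because the regret of $p(y)$ varies across members. Theorem~1 of~\cite{puli} and their guarantee of performing at least as well as $p(y)$ are unaffected.

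\section{The Price of Nuisance-Randomization}\label{sec:price}

Let $\kappa(m)$ be the smallest number such that $W(\pi)\le\kappa(m)\,V$ for every complete unmixed family with $m$ labels. Let $\log^* m$ be the number of times $\ln$ must be applied to $m$ to reach a value at most $1$.

\begin{thm}\label{thm:main}
There is an absolute constant $c_0$ for which the following hold.
\begin{enumerate}
\item (Guarantee) Every complete unmixed family with $m$ labels satisfies
\[
W(\pi)\le(\log^* m+c_0)\,V .
\]
\item (Separation) For each integer $J\ge2$, there is a finite complete unmixed family with $m$ equally likely labels, where $\log^* m\le J+\log^* J+c_0$, such that
\[
W(\pi)\ge J\ln2\qquad\text{and}\qquad V\le(1+4/J)\ln2 .
\]
\item (Tightness) Consequently,
\[
\log^* m-\log^*\log^* m-O(1)\ \le\ \kappa(m)\ \le\ \log^* m+O(1).
\]
\end{enumerate}
\end{thm}

The proof is in appendices~\ref{app:upper} and~\ref{app:lower}. The first part compares $\pi$ with all predictors. It places no condition on the label distribution, the size of the nuisance space, or the strength of the spurious correlation. The second part gives a gap that is large in absolute terms too. A single predictor that uses the scenery stays within about one bit of the true conditional on every member. Each uncorrelating representation and each risk-invariant predictor has worst-case regret of at least $J$ bits.

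\paragraph{Why shuffling does not punish every bet.}
The predictor in the second part places $J$ bets, each worth one bit. If $z=y$, it wins them all. Changing the nuisance can make it lose a bet, but the same change makes $n$ nearly useless for all later bets, even to a model that knows the test distribution. So the predictor can be made to regret only about one bet.

This dependence between bets must be created without mixing. We use scales. The feature $s$ occasionally hides some bits of $y$, and the feature $n$ occasionally shows some bits of $z$. Longer strings are hidden or shown more rarely. At the rates below, the two features complement each other appreciably only when the lengths agree. Earlier bits determine which lengths are used for later bits.

\paragraph{The family.}
Fix $J\ge2$. Put $B=J^2+1$, and for each integer \emph{scale} $i\ge1$ put
\[
L_i=B^{2i},\qquad \epsilon_i=B^{-i},\qquad\text{so that}\quad \textstyle\sum_i\epsilon_i=J^{-2}.
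\]
Labels and nuisances are bit strings made of $J$ blocks. Let $\lambda_j$ be the total length of the first $j$ blocks, with $\lambda_0=0$. For $j=1,\dots,J$, use Bertrand's postulate to choose a prime $r_j$ with
\[
J^2(\lambda_{j-1}+1)\le r_j\le2J^2(\lambda_{j-1}+1).
\]
Let $P_j$ be the next $r_j^2$ unused scales, identified with $\mathbb F_{r_j}^2$. Block $j$ has length $\max_{i\in P_j}L_i$. For $i\in P_j$, write $y[i]$ for the first $L_i$ bits of block $j$ of the string $y$.

Let $I_j(y)\subset P_j$ be the graph of the polynomial over $\mathbb F_{r_j}$ whose coefficients are the first $\lambda_{j-1}$ bits of $y$. For $j=1$ this is the zero polynomial. Distinct polynomials of this kind agree at fewer than $\lambda_{j-1}$ points, so
\begin{equation}\label{eq:design}
|I_j(y)|=r_j,\qquad |I_j(y)\cap I_j(z)|\le r_j/J^2\quad\text{if $y$ and $z$ differ before block $j$.}
\end{equation}
The label is uniform on $\{0,1\}^{\lambda_J}$. Given $(y,z)$, the two features are drawn independently as follows.
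\begin{itemize}
\item For each $j$ and $i\in I_j(y)$, the outcome $s=(i,\ y\text{ with }y[i]\text{ erased})$ has probability $\epsilon_i/r_j$. With the remaining probability, $s=y$.
\item For each $j$ and $i\in I_j(z)$, the outcome $n=(i,z[i])$ has probability $\epsilon_i$. With the remaining probability, $n$ is blank.
\end{itemize}
The competing predictor $q$ equals $\pi$ unless $s$ and $n$ carry the same scale. In that case it is the average of $\pi$ and the point mass on the label obtained by filling the erased bits of $s$ with the bits in $n$.

\paragraph{Why the gap cannot be larger.}
Say that a predictor \emph{boosts} a label by $\ln(q/\pi)$. To punish boosts of a given size, we exchange nuisance distributions only among labels that are confusable at similar scales. Such an exchange keeps $n$ useful. It also leaves the group of similar labels predictable from $n$, so the number of groups must be small. We show that $e^{T/8}$ groups suffice to handle all boosts between $T$ and $\exp(T^{1/4})$. Each such range is then worth at most about $V$, and $\log^* m$ ranges cover all boosts that matter.

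\paragraph{Classification error.}
The experiments in~\cite{puli} report accuracy. For this criterion, the regret of a possibly randomized classifier on a member is its error minus that member's Bayes error. Define $\kappa_{01}(m)$ as we defined $\kappa(m)$, with this regret and with the classifier $\arg\max_y p(y\mid s)$ in place of $\pi$.

\begin{thm}\label{thm:01}
For complete unmixed families and every $m\ge2$, $\kappa_{01}(m)=m$. Moreover, $\kappa(m)\le m$.
\end{thm}

The proof is in appendix~\ref{app:01}. With Proposition~\ref{prop:counter}, it gives $1.2<\kappa(2)\le2$ for binary labels.

\section{Related Work}\label{sec:related}

Table~\ref{tab} shows how the guarantee for $\pi$ depends on the criterion.

\begin{table}[ht]
\centering
\caption{Largest ratio to the minimax value, over complete unmixed families with $m$ labels.}\label{tab}
\begin{tabular}{lll}
\toprule
Criterion & Ratio & Source\\
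\midrule
Worst-case risk & $1$ & known; see~\cite{veitch,makar}\\
Worst-case KL regret & $(1+o(1))\log^* m$ & Theorem~\ref{thm:main}\\
Worst-case regret in classification error & $m$ & Theorem~\ref{thm:01}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Invariance and worst-case risk.}
The closest work is~\cite{puli}, whose setting and performance measure we use. Veitch et al.~\cite{veitch} and Makar et al.~\cite{makar} give optimality results for invariant predictors when the nuisance is purely spurious. Wang et al.~\cite{wang} state a version of the minimax proposition for balanced distributions and cross-entropy risk. Rojas-Carulla et al.~\cite{rojas} and K\"uhne et al.~\cite{kuhne} give conditions under which invariant feature sets minimize worst-case risk, and the latter give counterexamples when their conditions fail. These results concern risk, and our examples do not contradict them. In every family we construct, $\pi$ has exactly minimax risk.

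\paragraph{Regret under distribution shift.}
Agarwal and Zhang~\cite{agarwal} advocate minimax regret and show, with a two-distribution example, that the minimax-risk predictor need not attain it. Mo et al.~\cite{mo} study the criterion for heterogeneous subgroups. Rosenfeld et al.~\cite{dare} prove minimax excess risk for a domain-adjusted predictor in a linear model. Eastwood et al.~\cite{eastwood} show how to exploit unstable features with unlabeled test data when they are independent of the stable features given the label. Our competing predictors use no test data. We know of no earlier tight bounds on the regret ratio in complete unmixed families.

\paragraph{Techniques.}
Bounding minimax KL regret from below by averaging over a prior is classical~\cite{haussler}. The sets in~\eqref{eq:design} are the polynomial designs of Nisan and Wigderson~\cite{nw}. The iterated logarithm arises because descriptions shrink logarithmically at each step, as they do in deterministic coin tossing~\cite{cv}.

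\section{Discussion}

Nuisance-randomization does not attain minimax regret, even in complete families without mixing. For KL regret, it falls short in these families by an unbounded factor that grows as the iterated logarithm of the number of labels. A better search over uncorrelating representations cannot remove this factor, because $\pi$ is already the best of them on every member.

\paragraph{Limitations and the future.}
All results concern population quantities. The number of labels in the separation is a tower of exponentials, and the constant $c_0$ from our proof is very large. Theorem~\ref{thm:main} therefore settles the growth rate but does not give a useful numerical bound for a given dataset. In the example for Theorem~\ref{thm:01}, both regrets are tiny, although their ratio approaches $m$. The exact value of $\kappa(2)$, the lower-order term in $\kappa(m)$, and the rate for other losses such as the Brier score remain open.

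\begin{thebibliography}{99}\small
\bibitem{puli} A. Puli, L. H. Zhang, E. K. Oermann, R. Ranganath. Out-of-distribution generalization in the presence of nuisance-induced spurious correlations. ICLR, 2022. arXiv:2107.00520.
\bibitem{veitch} V. Veitch, A. D'Amour, S. Yadlowsky, J. Eisenstein. Counterfactual invariance to spurious correlations: why and how to pass stress tests. arXiv:2106.00545, 2021.
\bibitem{makar} M. Makar, B. Packer, D. Moldovan, D. Blalock, Y. Halpern, A. D'Amour. Causally motivated shortcut removal using auxiliary labels. AISTATS, 2022.
\bibitem{wang} X. Wang, M. Saxon, J. Li, H. Zhang, K. Zhang, W. Y. Wang. Causal balancing for domain generalization. ICLR, 2023. arXiv:2206.05263.
\bibitem{rojas} M. Rojas-Carulla, B. Sch\"olkopf, R. Turner, J. Peters. Invariant models for causal transfer learning. JMLR, 2018.
\bibitem{kuhne} L. K\"uhne, F. Schur, J. Peters. Prediction-intervention games and invariant sets. arXiv:2605.16828, 2026.
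\bibitem{agarwal} A. Agarwal, T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. COLT, 2022. arXiv:2202.05436.
\bibitem{mo} W. Mo, W. Tang, S. Xue, Y. Liu, J. Zhu. Minimax regret learning for data with heterogeneous subgroups. arXiv:2405.01709, 2024.
\bibitem{dare} E. Rosenfeld, P. Ravikumar, A. Risteski. Domain-adjusted regression or: ERM may already learn features sufficient for out-of-distribution generalization. arXiv:2202.06856, 2022.
\bibitem{eastwood} C. Eastwood, S. Singh, A. L. Nicolicioiu, M. Vlastelica, J. von K\"ugelgen, B. Sch\"olkopf. Spuriosity didn't kill the classifier: using invariant predictions to harness spurious features. arXiv:2307.09933, 2023.
\bibitem{haussler} D. Haussler. A general minimax result for relative entropy. IEEE Transactions on Information Theory, 1997.
\bibitem{nw} N. Nisan, A. Wigderson. Hardness vs randomness. Journal of Computer and System Sciences, 1994.
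\bibitem{cv} R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. Information and Control, 1986.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Basic facts about regret}

Write $a^+=\max(a,0)$ and $d(a,b)=a\ln(a/b)-a+b\ge0$. We use the standard bounds
\begin{equation}\label{eq:d}
d(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad d(a,b)\ge a\,\big(\ln(a/b)-1\big)^+ .
\end{equation}
For distributions or nonnegative vectors, write $H^2(a,b)=\sum(\sqrt a-\sqrt b)^2$. For $u\in\mathbb R_+^m$ with total mass $|u|$, and a distribution $q$ on labels, put
\begin{equation}\label{eq:rho}
\rho(u,q)=\sum_y u_y\ln\frac{u_y}{|u|\,q_y}=\min_{\gamma\ge0}\sum_y d(u_y,\gamma q_y).
\end{equation}
The minimum is attained at $\gamma=|u|$. Then
\[
\Reg_D(q)=\sum_x\rho\big(p_D(x,\cdot),\,q(\cdot\mid x)\big).
\]
Since $d$ is jointly convex, regret is convex in $p_D$.

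For a map $\sigma$ from labels to nuisance values, call the distribution with $z=\sigma(y)$ a \emph{vertex}. In our finite examples, members are mixtures of vertices and vertices are limits of members. The KL predictors in these examples are positive on all possible pairs $(x,y)$, so their regret is continuous in $p_D$. Their worst-case regret is therefore the maximum over vertices. The same holds for regret in classification error, which is also convex and continuous.

\subsection{A binary counterexample (Proposition~\ref{prop:counter})}\label{app:counter}

\begin{proof}
Let $y,z\in\{0,1\}$ and $p(y=1)=1/9$. Let $s$ be constant and $x=n\sim\mathrm{Bernoulli}(tz)$, for a small $t>0$. Then $\pind\in\cF$, $x$ is uncorrelating, and $\pi=p(y)$. If $y$ and $z$ are dependent under $p_D$, then $p_D(y\mid x=1)\ne p(y)$, so this conditional is strictly worse than $p(y)$ on $\pind$. All three hypotheses hold.

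Let $q$ be the conditional of the member with $p_D(z=1\mid y=1)=1/2$ and $p_D(z=1\mid y=0)=1/4$. Then $q(y=1\mid x=1)=1/5$. At $x=0$, both $q$ and all vertex conditionals equal $p(y)+O(t)$, so this value contributes $O(t^2)$ to the regret. At $x=1$, the four vertices contribute
\[
0,\qquad \tfrac t9\ln5,\qquad \tfrac{8t}9\ln\tfrac54,\qquad \tfrac t9\ln\tfrac59+\tfrac{8t}9\ln\tfrac{10}9 .
\]
Each is below $0.199\,t$, so $W(q)<0.2\,t$ for small $t$. The vertex $z=y$ gives $W(\pi)\ge\frac t9\ln9>0.244\,t$.
\end{proof}

\subsection{The upper bound (Theorem~\ref{thm:main}, part 1)}\label{app:upper}

Fix a predictor $q$ with $W=W(q)<\infty$. Mixing $q$ with the uniform distribution at weight $\varepsilon$ raises regret by at most $-\ln(1-\varepsilon)$. So we may assume that $q$ is bounded away from zero.

Fix a member of the family, and let $b_y$ be its distribution of $n$ given $y$. These $m$ distributions have densities with respect to their average, which we also call $b_y$. On general spaces, sums over $s$ and $n$ stand for integrals.

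Let $\cB$ be the convex hull of $b_1,\dots,b_m$. A tuple $b'\in\cB^m$ defines the distribution $p(y,s)\,b'_y(n)$, with expectation $\E_{b'}$ and regret $\Reg_{b'}$. By completeness, $(b_{\sigma(y)})_y$ comes from a member for every map $\sigma$ from labels to labels. By convexity,
\begin{equation}\label{eq:hull}
\Reg_{b'}(q)\le W\qquad\text{for all }b'\in\cB^m .
\end{equation}
Define the boost and the surprisal by
\[
\ell=\ln\frac{q(y\mid s,n)}{p(y\mid s)},\qquad h=\ln\frac1{p(y\mid s)} .
\]
The boost is bounded below and satisfies $\ell\le h$, so it is integrable. We have
\begin{equation}\label{eq:gap}
\Reg_b(\pi)=\Reg_b(q)+\E_b\,\ell\le W+\E_b\,\ell .
\end{equation}
The next three lemmas bound the contributions of large, small and intermediate boosts to $\E_b\,\ell$.

\begin{lemma}[Large boosts]\label{lem:large}
Let $b'\in\cB^m$, $b^\circ\in\cB$, and $g=\ln\big(b'_y(n)/b^\circ(n)\big)$. For every real $t$,
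\begin{equation}\label{eq:large1}
\E_{b'}\big[(\ell-g-t)^+\,\mathbf 1\{\ell\ge2\}\big]\le e^{-t}W .
\end{equation}
If $b'_y\le Cb^\circ$ for all $y$, then for every $T\ge2$,
\begin{equation}\label{eq:large2}
\E_{b'}(\ell-T)^+\le Ce^{-T}W .
\end{equation}
\end{lemma}

\begin{proof}
For $\ell\ge2$ and any $a$, we have $(\ell-a)^+\le e^{\ell-a-1}\le e^{-a}(e^\ell-1-\ell)$. Take $a=g+t$, with $e^{-g}=0$ where $b^\circ(n)=0$. Since $e^\ell-1-\ell\ge0$ everywhere, the left side of~\eqref{eq:large1} is at most
\[
e^{-t}\sum_{y,s,n:\,p(y,s)>0}p(y,s)\,b^\circ(n)\,(e^\ell-1-\ell)
\le e^{-t}\sum_{s,n}p(s)\,b^\circ(n)\,\KL\big[p(\cdot\mid s)\,\|\,q(\cdot\mid s,n)\big].
\]
The last sum is the regret of $q$ on the tuple $(b^\circ,\dots,b^\circ)$, which is at most $W$ by~\eqref{eq:hull}. For~\eqref{eq:large2}, take $t=T-\ln C$.
\end{proof}

\begin{lemma}[Small boosts]\label{lem:small}
For every $T\ge2$, $\ \E_b\min(\ell,T)\le73\,e^TW$.
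\end{lemma}

\begin{proof}
Let $\Delta=\max_{y,y'}H^2(b_y,b_{y'})$, attained by the densities $\beta,\beta'$. Let $G=\E_{p(s)}\big[1-\sum_yp(y\mid s)^2\big]$. We first show that
\begin{equation}\label{eq:gini}
\Delta G\le8W .
\end{equation}
Let $A$ be a set of labels. By the log-sum inequality and~\eqref{eq:d}, $\rho(u,q)$ is at least the squared distance from $(\sqrt{u(A)},\sqrt{u(A^c)})$ to the line spanned by $(\sqrt{q(A)},\sqrt{q(A^c)})$.

Consider two tuples. The first gives $\beta$ to $A$ and $\beta'$ to $A^c$, and the second does the reverse. Fix $(s,n)$ and put $\theta=p(A\mid s)$. The two tuples together incur regret at least $p(s)\|M\xi\|^2$ at this point, where $\xi$ is a unit normal to the line and
\[
M=\begin{pmatrix}\sqrt{\theta\beta(n)}&\sqrt{(1-\theta)\beta'(n)}\\[2pt] \sqrt{\theta\beta'(n)}&\sqrt{(1-\theta)\beta(n)}\end{pmatrix}.
\]
If $M\ne0$, bounding its smallest singular value gives
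\[
\|M\xi\|^2\ge\frac{(\det M)^2}{\|M\|_F^2}
=\theta(1-\theta)\frac{(\beta(n)-\beta'(n))^2}{\beta(n)+\beta'(n)}
\ge\theta(1-\theta)\big(\sqrt{\beta(n)}-\sqrt{\beta'(n)}\big)^2 .
\]
Summing over $(s,n)$ gives $2W\ge\Delta\,\E_{p(s)}[\theta(1-\theta)]$. For a uniformly random $A$, the right side has mean $\Delta G/4$. This proves~\eqref{eq:gini}.

Now fix $(s,n)$. Write $u_y=p(y,s)b_y(n)$, $\pi_y=p(y\mid s)$, and $\ell_y=\ln(q_y/\pi_y)$, which is $+\infty$ if $\pi_y=0$. The Gibbs variational inequality, the bound $\ln a\le a-1$, and the identity $\sum_y(q_y-\pi_y)=0$ give
\[
\sum_yu_y\min(\ell_y,T)\le\rho(u,q)+|u|\sum_y\big[q_ye^{\min(\ell_y,T)}-2q_y+\pi_y\big].
\]
If $\ell_y\le T$, the bracket equals $(1+e^{\ell_y/2})^2(\sqrt{q_y}-\sqrt{\pi_y})^2$. If $\ell_y>T$, it is at most $e^Tq_y$, and $\sqrt{\pi_y}\le\sqrt{q_y}/2$. In both cases it is at most $4e^T(\sqrt{q_y}-\sqrt{\pi_y})^2$.

The triangle inequality and~\eqref{eq:d} give $|u|H^2(q,\pi)\le2\rho(u,q)+2H^2(u,|u|\pi)$. By convexity of $H^2$,
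\[
\sum_{s,n}H^2(u,|u|\pi)=\sum_{s,y}p(y,s)\,H^2\Big(b_y,\ \sum_{y'}p(y'\mid s)\,b_{y'}\Big)\le\Delta G\le8W .
\]
Hence $\E_b\min(\ell,T)\le W+4e^T(2W+16W)\le73e^TW$.
\end{proof}

The main step shows that a nearly exponential range of boosts is worth only about $W$.

\begin{lemma}[One range of boosts]\label{lem:range}
There is an absolute constant $T_0\ge8^8$ such that for all $T\ge T_0$, with $T'=\exp(T^{1/4})$,
\[
\E_b\big[\min(\ell,T')-\min(\ell,T)\big]\le(1+4T^{-1/4})\,W .
\]
\end{lemma}

\begin{proof}
Put $\eta=T^{-1/4}$ and $N=\lceil T'\rceil$. Let $\chi(r)$ be the number of $j\in\{0,\dots,N\}$ with $r\ge T/2+j$. Then
\begin{equation}\label{eq:chi}
\min\big((r-T/2)^+,N\big)\le\chi(r)\le(r-T/2+1)^+ .
\end{equation}

\emph{Step 1: group the labels.}
Let $a_y(j)=\Pr(h\ge T/2+j\mid y)$ for $0\le j\le N$. This sequence is nonincreasing and depends only on $p(y,s)$. Define the \emph{profile} $\bar a_y$ from the ratios $a_y(j)/a_y(0)$: replace each ratio below $\eta/N$ by zero, and round each other ratio down to an integer power of $e^{-\eta}$. If $a_y(0)=0$, let $\bar a_y=(1,0,\dots,0)$.

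Labels with the same profile form a group. A profile is nonincreasing, so it is determined by how often it takes each nonzero value. There are at most $2+\eta^{-1}\ln(N/\eta)$ such values. The number $C$ of groups therefore satisfies
\begin{equation}\label{eq:C}
\ln C\le\big(2+\eta^{-1}\ln(N/\eta)\big)\ln(N+2)=O(T^{3/4}),
\end{equation}
and so $\ln C\le T/8$ when $T_0$ is large enough.

For every nonnegative nonincreasing sequence $v$,
\begin{equation}\label{eq:round}
a_y(0)\sum_j\bar a_y(j)v(j)\ \le\ \sum_ja_y(j)v(j)\ \le\ (e^\eta+\eta)\,a_y(0)\sum_j\bar a_y(j)v(j).
\end{equation}
Indeed, the at most $N$ terms replaced by zero total at most $\eta\,a_y(0)v(0)$, and $\bar a_y(0)=1$.

Give label $y$ the weight $w_y=p(y)a_y(0)$. Independently for each $y$, draw a label $\sigma(y)$ from the group of $y$ with probability proportional to weight. In a group of total weight zero, draw uniformly. The mean $\bar b_y=\E_\sigma b_{\sigma(y)}$ depends only on the group of $y$. Let $b^\circ\in\cB$ be the unweighted average of these means over the $C$ groups. Then
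\begin{equation}\label{eq:dom}
\bar b_y\le Cb^\circ\qquad\text{for all }y .
\end{equation}
Put $g_y(n)=\ln\big(b_y(n)/b^\circ(n)\big)$.

\emph{Step 2: a boost needs both uncertainty in $s$ and evidence in $n$.}
Since $\ell\le h$, we have $\ell-T/2\le\min(h,g_y)+(\ell-g_y-T/2)^+$. Together with~\eqref{eq:chi}, this gives
\[
\min(\ell,T')-\min(\ell,T)\le\chi\big(\min(h,g_y)\big)+(\ell-g_y-T/2)^+\,\mathbf 1\{\ell\ge2\},
\]
because the left side vanishes for $\ell\le T$ and is at most $\min(\ell-T,N)$ otherwise. By~\eqref{eq:large1},
\begin{equation}\label{eq:step2}
\E_b\big[\min(\ell,T')-\min(\ell,T)\big]\le\E_b\,\chi\big(\min(h,g_y)\big)+e^{-T/2}W .
\end{equation}

\emph{Step 3: shuffling within groups preserves this quantity.}
Let $\widetilde\E$ denote expectation when $\sigma$ is drawn as in Step~1, $(y,s)\sim p(y,s)$ independently, and $n\sim b_{\sigma(y)}$. Put $r=\min(h,g_{\sigma(y)}(n))$.

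Let $v_y(j)=\Pr_{n\sim b_y}(g_y(n)\ge T/2+j)$, which is nonincreasing in $j$. The features $s$ and $n$ are independent given $y$ and $\sigma$, so
\begin{align}
\E_b\,\chi\big(\min(h,g_y)\big)&=\sum_yp(y)\sum_ja_y(j)\,v_y(j)\notag\\
&\le(e^\eta+\eta)\sum_yw_y\sum_j\bar a_y(j)\,v_y(j)\notag\\
&=(e^\eta+\eta)\sum_yw_y\sum_j\bar a_y(j)\,\E_\sigma v_{\sigma(y)}(j)
\ \le\ (e^\eta+\eta)\,\widetilde\E\,\chi(r).\label{eq:step3}
\end{align}
Both inequalities are~\eqref{eq:round}. The equality between them holds because $\bar a_y$ is constant on each group and $\sigma(y)$ is drawn from the group in proportion to $w$.

\emph{Step 4: after the shuffle, $q$ cannot use the evidence.}
For fixed $\sigma$, the true conditional is $p(y\mid s)/\zeta$, where
\[
\zeta=\frac{\sum_{y'}p(y'\mid s)\,b_{\sigma(y')}(n)}{b_{\sigma(y)}(n)} .
\]
Apply~\eqref{eq:hull} and the second bound in~\eqref{eq:d} for each $\sigma$, and average. This gives
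\[
W\ge\widetilde\E\,(-\ln\zeta-\ell-1)^+ .
\]
Condition on $(y,s,n,\sigma(y))$. This fixes $\ell$ and $r$, and leaves the distribution of $\sigma(y')$ unchanged for $y'\ne y$. By~\eqref{eq:dom}, the conditional mean of $\zeta$ is at most $e^{-h}+Ce^{-g_{\sigma(y)}(n)}\le2Ce^{-r}$. The function $\zeta\mapsto(-\ln\zeta-\ell-1)^+$ is convex and nonincreasing, so Jensen's inequality gives
\[
W\ge\widetilde\E\,\big(r-\ln(2C)-\ell-1\big)^+ .
\]
Since $\ln(2C)+2\le T/4$, the upper bound in~\eqref{eq:chi} gives
\[
\chi(r)\le\big(r-\ln(2C)-\ell-1\big)^++(\ell-T/4)^+ .
\]
Under $\widetilde\E$, the triple $(y,s,n)$ has the distribution defined by the tuple $\bar b$. So~\eqref{eq:large2} and~\eqref{eq:dom} bound the mean of the last term by $Ce^{-T/4}W\le e^{-T/8}W$. Therefore
\begin{equation}\label{eq:step4}
\widetilde\E\,\chi(r)\le(1+e^{-T/8})\,W .
\end{equation}
Combining~\eqref{eq:step2}, \eqref{eq:step3} and~\eqref{eq:step4} gives the factor $(e^\eta+\eta)(1+e^{-T/8})+e^{-T/2}$. This is at most $1+4\eta$ when $T_0$ is large enough.
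\end{proof}

\begin{proof}[Proof of part 1]
Start from $T_0$ and let $T_{j+1}=\exp(T_j^{1/4})$. The numbers $t_j=T_j^{1/8}$ satisfy $t_0\ge8$ and $t_{j+1}=\exp(t_j^2/8)\ge\exp(t_j)$. Hence $\sum_jT_j^{-1/4}<\infty$, and $T_K\ge m$ for $K=\log^* m$. Write
\[
\ell=\min(\ell,T_0)+\sum_{j=0}^{K-1}\big[\min(\ell,T_{j+1})-\min(\ell,T_j)\big]+(\ell-T_K)^+ .
\]
Use Lemma~\ref{lem:small} for the first term and Lemma~\ref{lem:range} for the sum. For the last term, use~\eqref{eq:large2} with $b^\circ=\frac1m\sum_yb_y$ and $C=m$; its mean is at most $me^{-m}W\le W$. By~\eqref{eq:gap},
\[
\Reg_b(\pi)\le\Big(\log^* m+2+73e^{T_0}+4\sum_{j\ge0}T_j^{-1/4}\Big)W .
\]
Take the supremum over members and the infimum over $q$.
\end{proof}

\subsection{The lower bound (Theorem~\ref{thm:main}, parts 2 and 3)}\label{app:lower}

We analyze the family and the predictor $q$ of section~\ref{sec:price}. The set $I_j(y)$ does not depend on block $j$. So when $s$ has scale $i$, the conditional $p(y\mid s)$ is uniform on the $2^{L_i}$ ways to fill the erased bits. Given any $(y,z)$, each of $s$ and $n$ carries a scale with probability at most $J^{-2}$.

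\paragraph{Regret of $\pi$.}
Consider the vertex $z=y$. When $s$ and $n$ both have scale $i$, they determine $y$, and $\pi$ has divergence $L_i\ln2$ from the true conditional. All other contributions are nonnegative. Since $\epsilon_i^2L_i=1$,
\[
W(\pi)\ge\E_{p(y)}\sum_{j=1}^J\sum_{i\in I_j(y)}\frac{\epsilon_i}{r_j}\,\epsilon_i\,L_i\ln2=J\ln2 .
\]

\paragraph{Regret of $q$.}
Fix any vertex $z=\sigma(y)$. At each $(s,n)$, let $u_y=p(y,s)\,p(n\mid z=\sigma(y))$. Values of $s$ that reveal the label contribute no regret. Suppose that $s$ has scale $i$. We bound $\rho(u,q)$ in four cases, using either~\eqref{eq:rho} with a chosen $\gamma$, or the bound $\rho(u,q)\le\sum_yu_y\ln(1/q_y)$.

\begin{enumerate}
\item \emph{$n$ is blank.} Take $\gamma=p(s)$, so that $\gamma q_y=p(y,s)$. We have $(1-J^{-2})p(y,s)\le u_y\le p(y,s)$, and $d(a,b)\le b-a$ for $a\le b$. So $\rho\le J^{-2}p(s)$. This case totals at most $J^{-4}$.

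\item \emph{$n$ has scale $i'<i$.} Each $u_y$ is $0$ or $p(y,s)\epsilon_{i'}$. Taking $\gamma=p(s)\epsilon_{i'}2^{-L_{i'}}$ gives $\rho\le|u|L_{i'}\ln2+\gamma$. There are $2^{L_{i'}}$ values of $n$ at scale $i'$, so the terms $\gamma$ total at most $J^{-4}$.

\item \emph{$n$ has scale $i'>i$.} Here $q$ is uniform on $2^{L_i}$ labels, so $\rho\le|u|L_i\ln2$.

\item \emph{$n$ has scale $i$.} For each $y$ with $u_y>0$,
\[
\ln(1/q_y)\le\ln2+\mathbf 1\{y[i]\ne\sigma(y)[i]\}\,L_i\ln2 .
\]
The terms $u_y\ln2$ total at most $J^{-4}$.
\end{enumerate}

Two sums remain. Since $\epsilon_i\epsilon_{i'}\min(L_i,L_{i'})=B^{-|i-i'|}$, the terms with $|u|$ in cases 2 and 3 total at most
\[
\ln2\cdot\E_{p(y)}\sum_{j=1}^J\sum_{i\in I_j(y)}\frac1{r_j}\sum_{i'\ne i}B^{-|i-i'|}\ \le\ \frac2J\ln2 .
\]
The indicator terms in case 4 total
\[
\ln2\cdot\E_{p(y)}\sum_{j=1}^J\frac1{r_j}\,\big|\{i\in I_j(y)\cap I_j(\sigma(y)):\ y[i]\ne\sigma(y)[i]\}\big| .
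\]
Fix $y$. Blocks before the first one in which $y$ and $\sigma(y)$ differ contribute $0$ to the sum over $j$. That block, if it exists, contributes at most $1$. By~\eqref{eq:design}, each later block contributes at most $J^{-2}$. So the indicator terms total at most $(1+1/J)\ln2$. Altogether, for $J\ge2$,
\[
V\le W(q)\le(1+3/J)\ln2+3J^{-4}\le(1+4/J)\ln2 .
\]

\paragraph{The number of labels.}
Put $N_j=\lambda_j+B$, which is at least $5$, at least $J^2$, and at least $\lambda_j+1$. We have $\max P_j\le4J^5(\lambda_{j-1}+1)^2\le4N_{j-1}^{9/2}$. Therefore
\[
N_j\le N_{j-1}+N_{j-1}^{\,8N_{j-1}^{9/2}}\le\exp(N_{j-1}^7),\qquad\text{and so}\qquad N_j^{14}\le\exp(N_{j-1}^{14}).
\]
The number of labels $m_J=2^{\lambda_J}$ thus satisfies
\[
\log^* m_J\le1+J+\log^*(B^{14})\le J+\log^* J+c_1
\]
for an absolute integer constant $c_1$. This proves part 2.

For part 3, given $m$, let $J=\log^* m-\log^*\log^* m-c_1-1$. If $J<2$, the lower bound follows from $\kappa(m)\ge0$. Otherwise $\log^* m_J<\log^* m$, so $m_J<m$. Add $m-m_J$ labels that $s$ always reveals, and keep the label uniform. This multiplies the worst-case regrets of both $\pi$ and $q$ by $m_J/m$. Hence $\kappa(m)\ge J/(1+4/J)\ge J-4$. Part 1 gives the upper bound.\hfill$\square$

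\subsection{Classification error (Theorem~\ref{thm:01})}\label{app:01}

\paragraph{Upper bound.}
This argument applies to both losses. For classification error, let $\pi$ denote the classifier $\arg\max_yp(y\mid s)$. Identify the labels with $\mathbb Z_m$ and fix a member $p_D$. For $k\in\mathbb Z_m$, let $D^k$ give label $y$ the nuisance distribution that $D$ gives to $y+k$. Each $p_{D^k}$ is a member, by completeness.

The average of these $m$ members is nuisance-randomized, so $\pi$ minimizes the average risk over them. Subtracting their Bayes risks gives, for every $q$,
\[
\Reg_D(\pi)\le\sum_k\Reg_{D^k}(\pi)\le\sum_k\Reg_{D^k}(q)\le m\,W(q).
\]

\paragraph{Lower bound.}
Let the label be uniform on $\{1,\dots,m\}$, and let the nuisance take values in the same set. Number the unordered pairs of labels $i=1,\dots,M$, where $M=\binom m2$, and call the two labels in pair $i$ by $i^-$ and $i^+$. Let $t>0$ be small. All $O(\cdot)$ terms below are for fixed $m$ as $t\to0$. Put
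\[
\alpha_i=t^i,\qquad \delta_i=t^{2i},\qquad \mu_i=t^{2i+1},\qquad \epsilon_i=t^{3M+2-3i},\qquad \omega=t^{3M+2}.
\]
These satisfy $\alpha_i\epsilon_j\delta_j=t^{i-j}\omega$.

The feature $s$ either names a pair that contains the label, with
\[
p(y=i^-,\,s=i)=\alpha_i,\qquad p(y=i^+,\,s=i)=\alpha_i(1+\mu_i),
\]
or else reveals the label. Let $\beta_j(z)$ be $1$ at $z=j^-$, $-1$ at $z=j^+$, and $0$ elsewhere. Let $p(n=j\mid z)=\epsilon_j(1+\delta_j\beta_j(z))$ for $j=1,\dots,M$, and let $n$ be blank otherwise. These are valid probabilities for small $t$.

At $s=i$, the classifier $\pi$ predicts $i^+$. Fix a vertex $\sigma$. At $(s,n)=(i,j)$, the joint probability of $i^-$ minus that of $i^+$ is
\[
A_{ij}=\alpha_i\epsilon_j\Big[1+\delta_j\beta_j(\sigma(i^-))-(1+\mu_i)\big(1+\delta_j\beta_j(\sigma(i^+))\big)\Big].
\]
For small $t$, there are four cases.
\begin{itemize}
\item If $j>i$, then $\delta_j\le t\mu_i$, so $A_{ij}<0$ and predicting $i^+$ is optimal.
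\item If $n$ is blank, its probability varies with $z$ by a factor $1+O(t^{2M+2})=1+O(t\mu_i)$. Again $i^+$ is optimal.
\item If $j<i$, then $A_{ij}\le2\alpha_i\epsilon_j\delta_j\le2t\omega$. Predicting $i^+$ has regret $O(t\omega)$.
\item If $j=i$, then $A_{ii}=\omega(\Delta_i+O(t))$, where $\Delta_i=\beta_i(\sigma(i^-))-\beta_i(\sigma(i^+))$.
\end{itemize}
At the vertex $z=y$, every $\Delta_i$ equals $2$. Hence $W(\pi)\ge\omega\,\big(m(m-1)-O(t)\big)$.

Let $q$ predict $i^-$ with probability $\tau=(m-1)/m$ when $s=n=i$, and agree with $\pi$ otherwise. Its regret at $\sigma$ is at most
\[
\omega\Big(\sum_i\varphi(\Delta_i)+O(t)\Big),\qquad\text{where }\varphi(a)=\max\big((1-\tau)a,\,-\tau a\big).
\]
Write $\Delta_i$ as a sum of one term for each label $y$ in pair $i$. The term is $1$ if $\sigma(y)=y$, is $-1$ if $\sigma(y)$ is the other label in the pair, and is $0$ otherwise. The function $\varphi$ is subadditive, so we may charge these terms separately.

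A label with $\sigma(y)=y$ is charged $1-\tau$ in each of its $m-1$ pairs, for a total of $\tau$. Any other label is charged $\tau$ in exactly one pair. So $\sum_i\varphi(\Delta_i)\le m\tau=m-1$, and $W(q)\le\omega\,(m-1+O(t))$. Letting $t\to0$ gives $\kappa_{01}(m)\ge m$.\hfill$\square$

\end{document}
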